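\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tp}{^{\top}}
\newcommand{\St}{{\rm St}(n,r)}
\newcommand{\Sp}{\mathcal{S}_{+}^{n,r}}
\newcommand{\Rp}{\mathbb{R}_{+}^{n\times r}}
\newcommand{\Xb}{\overline{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the error bound and exact penalty\\ for the nonnegative orthogonal constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Pan and Xiao proved a Lipschitzian error bound for the set of nonnegative $n\times r$ matrices with orthonormal columns. They deduced that the $\ell_1$-norm of the negative part is a global exact penalty on the Stiefel manifold, provided that no global minimizer has a zero row when $n>r>1$. We give a short, self-contained proof of both results. It compares two expansions of $X\tp X$, in one of which the linear terms cannot cancel. The proof also removes the dimensional factors from the local error bound and gives an explicit neighborhood.
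\end{abstract}

\section{Introduction}\label{sec1}

For integers $n\ge r\ge 1$, let $\St=\{X\in\mathbb{R}^{n\times r}\mid X\tp X=I_r\}$ be the Stiefel manifold, and let $\Sp$ be its intersection with the cone $\Rp$ of entrywise nonnegative matrices. Consider the problem
\begin{equation}\label{prob}
 f^*:=\min_{X\in\Sp}f(X),
\end{equation}
where $f$ is Lipschitz on $\St$ with constant $L_f$ in the Frobenius norm. Every function that is $\mathcal{C}^1$ near $\St$ is of this kind. A nonnegative matrix is feasible exactly when its columns are unit vectors with disjoint supports. For $n=r$ the feasible points are thus the permutation matrices, and \eqref{prob} includes the quadratic assignment problem.

Let $\vartheta(X):=\sum_{i,j}\max(0,-X_{ij})$. The main theorem of Qian, Pan and Xiao \cite[Theorem 1]{QPX} concerns the penalized problem
\begin{equation}\label{pen}
 \min_{X\in\St}f(X)+\rho\,\vartheta(X).
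\end{equation}
It says that \eqref{pen} is a \emph{global exact penalty}: for all sufficiently large $\rho$, it has the same global minimizers as \eqref{prob}. When $n>r>1$, the global minimizers of \eqref{prob} are assumed to have no zero rows.

\subsection{Related works}\label{sec1.1}

The difficulty of that theorem lies in a local error bound. Let $\Xb\in\Sp$ have no zero rows if $n>r>1$, and let $\mu$ be its smallest positive entry. By \cite[Proposition 1]{QPX}, all $X$ near $\Xb$ satisfy
\begin{equation}\label{old}
 \dist(X,\Sp)\le(\kappa+1)\big[\dist(X,\Rp)+\dist(X,\St)\big],
\end{equation}
where
\begin{equation}\label{kappa}
 \kappa=\begin{cases}
 2.1\sqrt{n}&\text{if } n=r,\\
 1&\text{if } n>r=1,\\
 2.1\sqrt{r}\,[1+3r(n-r)]/\mu&\text{if } n>r>1.
 \end{cases}
\end{equation}
The proof in \cite[Lemmas 5 and 6]{QPX} has two stages. The first is an estimate on a cone with vertex at the rectangular identity, proved by contradiction from a perturbation expansion of singular values \cite{DST}. The second, for $n>r>1$, rounds $X$ to a feasible point, completes that point to an $n\times n$ orthogonal matrix, and checks by entrywise estimates that the resulting change of basis takes $X$ into the cone. We know of no other proof of \eqref{old} for $n>r>1$.

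Earlier, Jiang, Meng, Wen and Chen \cite{JMWC} used rounding to obtain an error bound with exponent $1/2$ for nonnegative matrices with unit columns. Chen, He and Zhang \cite{CHZ} later gave global bounds with explicit coefficients, which are linear for $r=1$ and $r=n$. For $1<r<n$ their bounds allow zero rows and necessarily contain square roots, so they do not give the exactness of \eqref{pen}. (Our description of \cite{CHZ} relies on its abstract and on the account in \cite{LLMSS}.) Liu, Liu, Ma, Shao and So \cite[Theorem 5]{LLMSS} obtained a bound that is linear in a different residual, built from row and column norms.

\subsection{Our contributions}\label{sec1.2}

Our main contribution is Lemma \ref{key}, which replaces both stages above by one computation, the same for square and rectangular matrices. Round a nonnegative $X$ to a feasible $Y$ and put $H=X-Y$. Each entry of $Y\tp H+H\tp Y$ is then a sum of terms of one sign, so this matrix controls $H$. Up to a quadratic error it equals $X\tp X-I_r$, which is controlled by the distance to $\St$. No singular values, orthogonal completion or auxiliary cone are needed.

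We thereby recover, at full strength, the local and global error bounds and the exact penalty theorems of \cite[Section 3]{QPX}. For $r>1$, the constant $\kappa$ in \eqref{old} improves to $2/\mu$, and the bound holds on the ball of radius $\mu/16$. As a separate supplement, we show that for $n=r$ problem \eqref{pen} is exact for every $\rho>16L_f$. The algorithms of \cite{QPX} are not discussed.

Several ingredients are borrowed. The rounded matrix $Y$ is the one used in \cite[Procedure 3.1]{JMWC} and \cite[Lemma 6]{QPX}. The sign observation has a qualitative precursor in the computation of the linearized cone in \cite[Lemma 2.9]{JMWC}, and a version at the identity matrix occurs in \cite[Lemma 5]{QPX}. What we add is to apply it quantitatively at $Y$ itself, where it controls all of $H$ at once. The case $r=1$, the reduction to nonnegative matrices and the passage from error bounds to penalty inequalities follow \cite{QPX}; the last is the classical argument of \cite[Proposition 2.4.3]{Clarke}. All these steps are proved below.

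\subsection{Notation}\label{sec1.3}

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and entrywise $\ell_1$ norms of a matrix. Distances, the projection ${\rm Proj}$ and the closed balls $\mathbb{B}(X,\delta)$ refer to $\|\cdot\|_F$. The rows and columns of $X$ are $X_{i\cdot}$ and $X_{\cdot j}$, and $\supp(X)$ is the set of positions of its nonzero entries. Put $X_+=\max(X,0)$ and $X_-=\max(-X,0)$ entrywise, so that
\[
 \dist(X,\Rp)=\|X_-\|_F\le\|X_-\|_1=\vartheta(X).
\]
For $X\in\Sp$, the smallest positive entry of $X$ is denoted by $\mu(X)\in(0,1]$.

\section{Preliminaries}\label{sec2}

We need only the standard fact that, on a compact set, exactness near the global minimizers implies global exactness; compare \cite[Proposition 2.1]{LBP}.

\begin{lemma}\label{compact}
Let $g$ and $p$ be continuous on $\St$, where $p\ge0$ has zero set $\Sp$, and let $g^*=\min_{\Sp}g$. Suppose that for every global minimizer $Z$ of $g$ on $\Sp$ there is $\rho_Z>0$ such that $g+\rho_Zp\ge g^*$ on a neighborhood of $Z$ in $\St$. Then there is $\rho_0>0$ such that $g+\rho_0p\ge g^*$ on $\St$. For each $\rho>\rho_0$, the global minimizers of $g+\rho p$ on $\St$ are those of $g$ on $\Sp$.
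\end{lemma}
\begin{proof}
At any other point $Z\in\St$ we have $p(Z)>0$ or $g(Z)>g^*$. Hence $g+\rho_Zp>g^*$ at $Z$, and so near $Z$, for some $\rho_Z>0$. Cover $\St$ by finitely many of these neighborhoods and those in the hypothesis, and let $\rho_0$ be the largest of their constants. For $\rho>\rho_0$, the function $g+\rho p$ equals $g$ on $\Sp$ and is at least $g^*+(\rho-\rho_0)p>g^*$ elsewhere.
\end{proof}

\section{Error bound and global exact penalties}\label{sec3}

We begin with nonnegative matrices.

\begin{lemma}\label{key}
Let $\Xb\in\Sp$ have no zero rows, let $\mu=\mu(\Xb)$, and let $0<\delta<\mu/4$. Then every $X\in\mathbb{B}(\Xb,\delta)\cap\Rp$ satisfies
\[
 (\mu-4\delta)\dist(X,\Sp)\le\sqrt2\,\dist(X,\St).
\]
\end{lemma}
\begin{proof}
Let $P$ agree with $X$ on $\supp(\Xb)$, where $X$ is positive, and vanish elsewhere. Put $t_j=\|P_{\cdot j}\|$ and $Y_{\cdot j}=P_{\cdot j}/t_j$. Then $Y\in\Sp$. Write
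\[
 H=X-Y,\qquad h=\|H\|_F,\qquad d=\dist(X,\St).
\]
By the Cauchy--Schwarz inequality, $\langle X_{\cdot j},\Xb_{\cdot j}\rangle=\langle P_{\cdot j},\Xb_{\cdot j}\rangle\le t_j=\langle X_{\cdot j},Y_{\cdot j}\rangle$, so $Y$ is at least as close to $X$ as $\Xb$ is. Thus $d\le h\le\delta$ and $\|Y-\Xb\|_F\le2\delta$. In particular, every row of $Y$ has norm at least $\mu-2\delta$.

Let $G=Y\tp H+H\tp Y$. In each entry
\[
 G_{jk}=\sum_iY_{ij}H_{ik}+\sum_iY_{ik}H_{ij},
\]
no two terms have opposite signs. Indeed, if $j\ne k$, then $Y_{ij}>0$ forces $Y_{ik}=0$ and hence $H_{ik}=X_{ik}\ge0$; the second sum is symmetric. If $j=k$, then $Y_{ij}H_{ij}=(t_j-1)Y_{ij}^2$. The square of such a sum is at least the sum of the squares, so
\begin{equation}\label{lower}
 \|G\|_F^2\ge2\sum_{i,j,k}Y_{ij}^2H_{ik}^2
 =2\sum_i\|Y_{i\cdot}\|^2\|H_{i\cdot}\|^2\ge2(\mu-2\delta)^2h^2 .
\end{equation}

Next write $X=U+K$ with $U\in\St$ and $\|K\|_F=d$. Expanding $X\tp X-I_r$ at $Y$ and at $U$ gives $G+H\tp H=U\tp K+K\tp U+K\tp K$. Since $\|U\tp K\|_F\le d$,
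\begin{equation}\label{upper}
 \|G\|_F\le2d+d^2+h^2\le2d+2\delta h .
\end{equation}
By \eqref{lower} and \eqref{upper}, $(\mu-2\delta-\sqrt2\,\delta)h\le\sqrt2\,d$. The claim follows because $\dist(X,\Sp)\le h$.
\end{proof}

The triangle inequality now removes the sign restriction on $X$.

\begin{proposition}\label{local}
Let $\Xb\in\Sp$ have no zero rows if $n>r>1$, and let $\mu=\mu(\Xb)$. Put $c=1$ if $r=1$ and $c=2/\mu$ if $r>1$. Then every $X\in\mathbb{B}(\Xb,\mu/16)$ satisfies
\[
 \dist(X,\Sp)\le(1+c)\dist(X,\Rp)+c\,\dist(X,\St).
\]
\end{proposition}
\begin{proof}
As $\Xb\ge0$, the matrix $X_+$ also lies in $\mathbb{B}(\Xb,\mu/16)$. We claim that $\dist(X_+,\Sp)\le c\,\dist(X_+,\St)$. For $r=1$, the unit vector nearest to $X_+\neq0$ is $X_+/\|X_+\|$, which is feasible. For $r>1$, the matrix $\Xb$ has no zero rows (automatically so if $n=r$), and Lemma \ref{key} with $\delta=\mu/16$ gives the constant $4\sqrt2/(3\mu)<c$. Therefore
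\[
 \dist(X,\Sp)\le\|X_-\|_F+c\,\dist(X_+,\St)\le(1+c)\|X_-\|_F+c\,\dist(X,\St).\qedhere
\]
\end{proof}

\begin{remark}
{\bf(a)} We have $c\le\kappa$ in all three cases of \eqref{kappa}; note that $\mu=1$ when $n=r$. So Proposition \ref{local} implies \eqref{old}.

\noindent
{\bf(b)} For $r>1$, the constant $\sqrt2/\mu$ that Lemma \ref{key} approaches as $\delta\to0$ is best possible at every $\Xb$ without zero rows. Take $\Xb_{ij}=\mu$ and $k\ne j$, and form $X$ by adding $t\in(0,\mu)$ to the $(i,k)$ entry of $\Xb$. Every feasible matrix vanishes at $(i,j)$ or at $(i,k)$, so $\dist(X,\Sp)=t$. The only nonzero entries of $X\tp X-I_r$ are $t\mu$ at $(j,k)$ and $(k,j)$, and $t^2$ at $(k,k)$. Hence two singular values of $X$ are $1\pm t\mu/2+O(t^2)$ and the others are $1$, which gives $\dist(X,\St)=t\mu/\sqrt2+O(t^2)$.
\end{remark}

When Proposition \ref{local} applies at every feasible point, we obtain the global bound \cite[Corollary 2]{QPX}.

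\begin{corollary}\label{global}
If $n=r$ or $r=1$, there is $\kappa'>0$ such that $\dist(X,\Sp)\le\kappa'\dist(X,\Rp)$ for all $X\in\St$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{compact} to $g=-\dist(\cdot,\Sp)$ and $p=\dist(\cdot,\Rp)$. Here $g^*=0$, and Proposition \ref{local} supplies the hypothesis.
\end{proof}

The main theorem follows at once.

\begin{theorem}\label{main}
If $n>r>1$, assume that no global minimizer of \eqref{prob} has a zero row.
\begin{enumerate}
\item If $n=r$ or $r=1$, then $f(X)-f^*+\kappa'L_f\,\vartheta(X)\ge0$ for all $X\in\St$.
\item If $n>r>1$, $X^*$ is a global minimizer and $\mu=\mu(X^*)$, then
\[
 f(X)-f^*+(1+2/\mu)L_f\,\vartheta(X)\ge0\quad\text{for all }X\in\mathbb{B}(X^*,\mu/16)\cap\St.
\]
\end{enumerate}
In both cases, \eqref{pen} is a global exact penalty for \eqref{prob}.
\end{theorem}
\begin{proof}
Comparing $X\in\St$ with a nearest feasible point gives $f(X)\ge f^*-L_f\dist(X,\Sp)$. Since $\dist(X,\Rp)\le\vartheta(X)$, Item 1 follows from Corollary \ref{global} and Item 2 from Proposition \ref{local}. Lemma \ref{compact} with $g=f$ and $p=\vartheta$ gives the last assertion.
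\end{proof}

\begin{remark}
For $n>r>1$ we have $1+2/\mu\le3/\mu\le\kappa$. Also, Item 2 of \cite[Theorem 1]{QPX} is stated on the sets $\{X\in\St\mid\vartheta(X)=\epsilon\}$, $\epsilon\ge0$, whose union is $\St$. Thus Theorem \ref{main} contains every assertion of that theorem.
\end{remark}

The statements on local minimizers and smooth penalties, \cite[Corollary 3, Theorem 2 and Corollary 4]{QPX}, come from the same bounds. For $\gamma>0$, let
$e_\gamma\vartheta(X)=\min_Z\{\vartheta(Z)+\frac{1}{2\gamma}\|Z-X\|_F^2\}$
be the Moreau envelope of $\vartheta$.

\begin{theorem}\label{smooth}
Fix $\gamma>0$. Let $X^*$ be a local minimizer of \eqref{prob}, without zero rows if $n>r>1$. Put $\nu=1+2/\mu(X^*)$ if $n>r>1$, and $\nu=\kappa'$ otherwise.
\begin{enumerate}
\item All $X\in\St$ near $X^*$ satisfy $f(X)-f(X^*)+\nu L_f\,\vartheta(X)\ge0$.
\item Suppose that, for some $L'>0$, we have $f(X)-f(Y)\ge-L'\|X-Y\|_F^2$ for all $X\in\St$ near $X^*$ and all $Y\in{\rm Proj}_{\Sp}(X)$. Then all $X\in\St$ near $X^*$ satisfy
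\[
 f(X)-f(X^*)\ge-\nu^2L'\|X_-\|_F^2=-2\gamma\nu^2L'\,e_\gamma\vartheta(X).
\]
\end{enumerate}
If all these hypotheses hold at every global minimizer, then \eqref{pen} remains a global exact penalty when $\vartheta(X)$ is replaced by $\|X_-\|_F^2$ or by $e_\gamma\vartheta(X)$.
\end{theorem}
\begin{proof}
Let $X\in\St$ be near $X^*$ and let $Y\in{\rm Proj}_{\Sp}(X)$. Then $\|Y-X^*\|_F\le2\|X-X^*\|_F$, so $f(Y)\ge f(X^*)$. Moreover, $\|X-Y\|_F\le\nu\|X_-\|_F$ by Proposition \ref{local} or Corollary \ref{global}. This gives both inequalities.

Minimizing entry by entry shows that $e_\gamma\vartheta(X)=\sum_{i,j}\phi((X_-)_{ij})$, where $\phi(s)=s^2/(2\gamma)$ for $0\le s\le\gamma$ and $\phi(s)=s-\gamma/2$ for $s>\gamma$. So the equality in Item 2 holds on $\mathbb{B}(X^*,\gamma)$. Both penalty terms are continuous, nonnegative and vanish exactly on $\Rp$, and Lemma \ref{compact} gives the last assertion.
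\end{proof}

The threshold obtained from Lemma \ref{compact} is not explicit. For square matrices, an independent argument gives a threshold free of $n$. As in \cite{JMWC,LLMSS}, it tests orthogonality against the vector $e$ of all ones.

\begin{proposition}\label{square}
For every $X\in{\rm St}(n,n)$ there is a permutation matrix $\Pi$ with $\|X-\Pi\|_1\le16\,\vartheta(X)$. Consequently, for $n=r$ and every $\rho>16L_f$, problems \eqref{prob} and \eqref{pen} have the same global minimizers.
\end{proposition}
\begin{proof}
Each row and each column of $X$ has at most one entry larger than $1/\sqrt2$. Choose a permutation matrix $\Pi$ whose support contains all such positions. Let $P$ agree with $X_+$ on $\supp(\Pi)$ and vanish elsewhere. Since $X$ is orthogonal,
\[
 \sum_{i,j}X_{ij}(1-X_{ij})=e\tp Xe-n\le0 .
\]
A negative entry contributes at least $-2|X_{ij}|$ to this sum. A nonnegative entry contributes at least $0$, and at least $(1-1/\sqrt2)X_{ij}\ge\frac27X_{ij}$ if it lies outside $\supp(\Pi)$. Hence $\|X_+-P\|_1\le7\vartheta(X)$ and $\|X-P\|_1\le8\vartheta(X)$. Finally, $0\le P\le\Pi$ and $n=\|X\|_F^2\le\|X\|_1$, so
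\[
 \|\Pi-P\|_1=n-\|P\|_1\le\|X-P\|_1\le8\vartheta(X).
\]
This proves the bound. It yields $f(X)+\rho\vartheta(X)\ge f^*+(\rho-16L_f)\vartheta(X)$, and the second assertion follows.
\end{proof}

\section{Conclusions}\label{sec4}

The local error bound of \cite{QPX} reduces to the two estimates \eqref{lower} and \eqref{upper} for the single matrix $Y\tp H+H\tp Y$. The global error bound and the exact penalty theorems then follow from one covering argument. The assumption on zero rows enters only through the row norms in \eqref{lower}, which explains why the local constant is governed by the smallest positive entry of the feasible point alone.

\end{document}
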